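# The Price of Dependent Masks in Snapshot Compressive Imaging: A Determinant Formula and a Kakeya Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Snapshot compressive imaging (SCI) systems often obtain their $B$ frame masks by moving one physical mask. Such masks are independent within each frame and independent at each pixel, so existing Markov models do not distinguish them from fully independent masks. We show that they can be much worse. For every way of reusing mask cells across frames, we characterize the minimax error of compression-based recovery by a log-determinant. A random binary pattern attains this error, and no binary or gray-scale pattern improves on it beyond constant factors. Straight motion multiplies the error by $B/\log B$, the largest possible order. A circular arc at bounded speed multiplies it by $(\log B)^{1-o(1)}$, and no convex trajectory at bounded speed does substantially better. The obstruction is a Kakeya set. Speed of order $\log B$ is necessary and sufficient for a convex trajectory to match independent masks, while a jittered trajectory needs only speed $\sqrt{\log B}$. We also determine the sharp cost of Markov dependence with correlation length $L$: it is $L$ across frames and $\sqrt L+L/B$ within frames.

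## 1 Introduction

An SCI system multiplies each of $B$ frames by a mask and records the sum on $n$ pixels. Zhao and Jalali [1] studied how the law of binary masks affects recovery. They modeled two kinds of dependence by Markov chains, one along the pixels of a frame and one along the frames at a pixel. Both weaken their error bounds. The second was motivated by cameras whose masks are shifts of one another [5].

A shifted i.i.d. mask, however, has neither kind of dependence. Every frame sees i.i.d. entries, and so does every pixel. The dependence only links different pixels in different frames. Moreover, a weaker upper bound does not show that anything is actually lost.

**Question:** What does dependence among the masks cost, and can one moving mask be as good as $B$ independent ones?

We measure the cost by the minimax error over signal classes that can be described with $R$ bits. For independent masks this error has order $R/n$. Masks have *price* $P$ if it has order $PR/n$, until it saturates at a constant. Our contributions are as follows.

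1. For every scheme that reuses mask cells across frames, we give matching upper and lower bounds in terms of a determinant (Theorem 4.1). The lower bound holds even if the pattern is designed for the signal class.
2. We evaluate the determinant for straight, convex and jittered motion (Theorems 4.3, 4.4 and 4.6).
3. We find the price of both Markov models of [1] (Theorem 4.7).

| Masks | Order of the price |
|---|---|
| Independent | $1$ |
| Out-of-frame Markov, correlation length $L$ | $L$ |
| In-frame Markov, correlation length $L$ | $\sqrt L+L/B$ |
| Straight motion | $B/\log B$ |
| Circular arc, bounded speed | between $\log B/(\log\log B)^3$ and $\log B/\log\log B$ |
| Parabola, speed $\log B$ | $1$ |
| Jittered parabola, speed $\sqrt{\log B}$ | $1$ |

### 1.1 Related work

Compression-based recovery was introduced in [3] and applied to SCI with independent Gaussian masks in [2]. Binary masks are treated in [1] and, with sensor saturation, in [4]. These results are upper bounds and do not cover shifted masks. Simulations in [5, 6] found straight motion comparable to independent masks on test videos with small $B$. Our results concern the worst signal class as $B$ grows, so they do not contradict this.

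Concentration for matrices that reuse random entries is known to depend on a Gram matrix built from the signal [7, 8, 9]. Log-determinants have been used to design apertures under Gaussian scene models [10]. We are not aware of an earlier minimax characterization for reused masks, or of an earlier link between mask motion and Kakeya sets.

Several tools are adapted from elsewhere. Lemma 5.2 is a determinantal relative of the stable-rank small-ball bounds of [11], and its proof uses rank-one updates of the kind found in [12]. Counting four-cycles to bound a Schatten norm is standard for noncommutative $\Lambda(4)$ sets [13]. Piling up wave packets on a Kakeya set is Fefferman's idea [14], used for Fourier restriction in [15]. We use Keich's version of the set [16].

### 1.2 Notations

Logarithms are natural, $[N]=\{1,\dots,N\}$, $\mathbf e(t)=e^{2\pi it}$ and $\mathbb T=\mathbb R/\mathbb Z$. The fractional part of $t$ is $\{t\}$, and $\|t\|_{\mathbb T}$ is its distance to $\mathbb Z$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ depend only on the parameters $p$ and $\tau$ below and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

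### 1.3 Outline

Sections 2 and 3 define the model and the minimax error. Section 4 states the results, Section 5 proves them, and Section 6 concludes. Appendix A contains the Kakeya construction.

## 2 Problem statement

Let $B\ge2$, and let the pixels be $\mathcal J=[n_1]\times[n_2]$, with $n=n_1n_2$. A signal $x=(x_{bj})\in[-1,1]^{nB}$ is measured as $y=Hx+z$, where
$$
(Hx)_j=\sum_{b=1}^BD_{bj}x_{bj},\qquad z\sim\mathcal N(0,\tau BI_n).
$$
We fix $\tau>0$ and the mask density $p\in(0,1)$. Noise variance proportional to $B$ is the scaling of photon noise, and is the normalization suggested in [2, Remark 1]. All our upper bounds remain valid for $\tau=0$.

A *layout* is a map $\pi:[B]\times\mathcal J\to\mathcal M$ into a finite set of physical cells, injective in each argument separately. A *pattern* $m\in[0,1]^{\mathcal M}$ then gives the masks
$$
D_{bj}=m_{\pi(b,j)}.
$$
Unless stated otherwise, the $m_k$ are i.i.d. $\mathrm{Bern}(p)$. Independent masks correspond to an injective $\pi$. A *trajectory* is a list of distinct shifts $s_1,\dots,s_B\in\mathbb Z^2$, and it defines the layout $\pi(b,j)=j+s_b$.

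## 3 Compression-based SCI recovery

Write $d(x,x')=\|x-x'\|^2/(nB)$. A code for $\mathcal Q\subset[-1,1]^{nB}$ with $R$ bits and distortion $\delta$ is a set $\mathcal C\subset[-1,1]^{nB}$ with $|\mathcal C|\le2^R$, such that every $x\in\mathcal Q$ has a codeword $\tilde x$ with $d(x,\tilde x)\le\delta$. In the notation of [1], $R=Br$ and $\rho=2$. Compressible signal pursuit (CSP) returns
$$
\hat x\in\arg\min_{x'\in\mathcal C}\|y-Hx'\|^2 .
$$

The *minimax error* $\mathcal E(R)$ of a mask law is the infimum of the numbers $\Delta$ with the following property. For every $\mathcal Q\subset[-1,1]^{nB}$ with $|\mathcal Q|\le2^R$, some decoder that knows $\mathcal Q$ and $H$ satisfies
$$
\Pr\big(d(x,\hat x)\le\Delta\big)\ge3/4\qquad\text{for all }x\in\mathcal Q .
$$
Lower bounds on $\mathcal E(R)$ therefore apply to every decoder, even when $\delta=0$. Our upper bounds are attained by CSP.

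## 4 Theoretical results on the price of dependence

### 4.1 General layouts

For $v\in\mathbb R^{nB}$, let $A_v\in\mathbb R^{\mathcal J\times\mathcal M}$ have entry $v_{bj}$ in position $(j,\pi(b,j))$ and zeros elsewhere. Then $Hv=A_vm$ and $\|A_v\|_F=\|v\|$. Define
$$
\Psi(v)=\log\det\Big(I+\frac{A_vA_v^\top}{B}\Big),\qquad
\Delta_\pi(R)=\max\Big\{\frac{\|v\|^2}{nB}:\ \|v\|_\infty\le1,\ \Psi(v)\le R\Big\}.
$$

**Theorem 4.1.** *Let $\pi$ be any layout.*

*(i) Consider a code with $R\ge3$ bits and distortion $\delta$. For every $x\in\mathcal Q$, with probability at least $1-2^{1-R}$, CSP satisfies*
$$
d(x,\hat x)\le4\Delta_\pi\big(C(R+nB\delta)\big).
$$

*(ii) Let $C\log(nB)\le R\le n$. There is a set $\mathcal Q$ of at most $2^R$ signals such that, for every pattern $m\in[0,1]^{\mathcal M}$ and every decoder, a uniformly drawn $x\in\mathcal Q$ satisfies $d(x,\hat x)\ge c\,\Delta_\pi(R/4)$ with probability greater than $1/4$.*

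*In particular, in the range of (ii),*
$$
c\,\Delta_\pi(R/4)\le\mathcal E(R)\le4\Delta_\pi(CR).
$$

Thus, for the worst class, optimizing the pattern changes the rate and the error only by constant factors. The hard signals have the form $x_{bj}=t\,v_{bj}w_{\pi(b,j)}$, with $t$ a constant and $w$ a vector of signs. They are textures that travel with the mask.

To bound $\Delta_\pi$, join each pixel $j$ to the cells $\pi(b,j)$. For an edge $(j,k)$, let $N(j,k)$ count the pairs $(j',k')$ for which $(j',k)$, $(j',k')$ and $(j,k')$ are all edges. Put $K_\pi=\max N(j,k)/B$. Then $1\le K_\pi\le B$, and for a trajectory
$$
K_\pi\le\frac1B\max_b\#\{(b_2,b_3,b_4):\ s_b-s_{b_2}+s_{b_3}-s_{b_4}=0\}.\tag{1}
$$

**Corollary 4.2.** *For every layout and every $R\ge0$,*
$$
\min\Big\{1,\frac Rn\Big\}\le\Delta_\pi(R)\le\frac{K_\pi}{\log(1+K_\pi)}\cdot\frac Rn .
$$

Independent masks have $K_\pi=1$, and shifts that form a Sidon set have $K_\pi\le2$. In both cases the price has order $1$ and CSP has error $O(B\delta+R/n)$. For independent masks, [1, Theorem 4.1] gives $O(B\delta+B\sqrt{R/n})$.

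### 4.2 Straight motion

By Corollary 4.2, no layout has price above order $B/\log B$. The motion used in [5, 6] reaches this value.

**Theorem 4.3.** *Let $s_b=(b,0)$, $n_1\ge B$ and $C\log(nB)\le R\le n$. Then*
$$
\mathcal E(R)\asymp\min\Big\{1,\frac B{\log B}\cdot\frac Rn\Big\}.
$$
*For $B$ larger than an absolute constant, this also holds without noise.*

At $r$ bits per frame and a fixed small target error, independent masks therefore support order $n/r$ frames. Straight motion supports only order $\sqrt{(n/r)\log(n/r)}$.

### 4.3 Curved motion

**Theorem 4.4.** *Let $\Phi\in C^2[0,B]$ be convex, and let $s_b=(b,\lfloor\Phi(b)\rfloor)$. For $h\ge1$, put*
$$
K=2+\frac{B\log(eh)}h .
$$

*(i) Suppose that $\Phi'(B)-\Phi'(0)\le h/B$. Let $W=\lceil\max\Phi-\min\Phi\rceil+1$, and assume $n_1\ge B$, $n_2\ge W$ and $C(BW+\log n)\le R\le n$. Then*
$$
\mathcal E(R)\ge c\min\Big\{1,\frac K{\log^3K}\cdot\frac Rn\Big\},
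$$
*and this lower bound holds for every pattern.*

*(ii) Suppose that $\Phi''\ge h/(2B^2)$ and $R\ge3$. Then*
$$
\mathcal E(R)\le C\,\frac K{\log K}\cdot\frac Rn .
$$

The parabola $\Phi(t)=ht^2/(2B^2)$ satisfies both hypotheses. So does the circular arc $\Phi(t)=-\sqrt{4B^2-t^2}$, with $h=B$. In these cases the bounds differ by a factor $\log^2K$. They are sharp enough to decide exactly when the price is bounded.

**Corollary 4.5.** *A convex trajectory with $|\Phi'|\le V$, where $V\ge1$, has unbounded price whenever $V=o(\log B)$. If $V$ is bounded, its price is at least of order $\log B/(\log\log B)^3$. The parabola with $h=B\log B$ has $|\Phi'|\le\log B$ and bounded price.*

The first two claims follow from part (i) with $h=2VB$, and the last follows from part (ii). Without convexity, a lower speed suffices.

**Theorem 4.6.** *For every $B$ there is a trajectory with $\|s_{b+1}-s_b\|\le C\sqrt{\log B}$ and $K_\pi\le C$. For this trajectory, $\mathcal E(R)\asymp R/n$ whenever $C\log(nB)\le R\le n$.*

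### 4.4 Binary Markov masks

Consider the stationary chain on $\{0,1\}$ with transition probabilities
$$
q_0=\Pr(1\mid0)=p/L,\qquad q_1=\Pr(0\mid1)=(1-p)/L,
$$
where $L\ge1$. Its correlation at lag $g$ is $\alpha^g$, with $\alpha=1-1/L$. As in [1], *out-of-frame* masks run an independent copy of the chain along the frames at each pixel. *In-frame* masks run an independent copy along the $n$ ordered pixels of each frame.

**Theorem 4.7.** *Let $P=L$ for out-of-frame masks and $P=\sqrt L+L/B$ for in-frame masks. For $C(B+\log n)\le R\le n/P$,*
$$
\mathcal E(R)\asymp PR/n .
$$
*For a code with $R\ge3$ bits and distortion $\delta$, CSP has error at most $CP(R/n+B\delta)$ with probability at least $1-2^{1-R}$.*

This supplies the converse to the conclusion of [1] that these dependencies are harmful, and it shows that their costs differ. By comparison, the exponent in [1, Theorem 4.5] contains a factor $(1-\theta_1)^2$, which is exponentially small in $B$ for fixed $L>1$.

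## 5 Proofs

### 5.1 Three lemmas

**Lemma 5.1.** *Suppose that $\mathbb E\exp(-\|Hv\|^2/B)\le e^{-\Gamma(v)}$ whenever $\|v\|_\infty\le1$. Then, for each $x\in\mathcal Q$, with probability at least $1-2^{1-R}$, CSP satisfies*
$$
\Gamma\big((x-\hat x)/2\big)\le(2+8\tau)R+nB\delta/2 .
$$

*Proof.* Put $u=H(x-\hat x)$ and $\tilde u=H(x-\tilde x)$. By Cauchy–Schwarz, $\|\tilde u\|^2\le nB^2\delta$. For a fixed $x'\in\mathcal C$, each of the inequalities
$$
-\langle z,H(\tilde x-x')\rangle\le2\sqrt{\tau BR}\,\|H(\tilde x-x')\|,\qquad
\frac{\|H(x-x')\|^2}{4B}\ge\Gamma\Big(\frac{x-x'}2\Big)-2R
$$
fails with probability at most $e^{-2R}$. This follows from the Gaussian tail bound and Markov's inequality, respectively. Both therefore hold for all codewords with probability at least $1-2^{1-R}$.

Since $\|u+z\|\le\|\tilde u+z\|$, the first inequality gives
$$
\|u\|^2-\|\tilde u\|^2\le4\sqrt{\tau BR}\,(\|u\|+\|\tilde u\|).
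$$
Hence $\|u\|^2\le2nB^2\delta+32\tau BR$. Now apply the second inequality to $x'=\hat x$. ∎

**Lemma 5.2.** *Let $A$ have columns $a_k$ with $\|a_k\|\le1$, and let $p_*=\min\{p,1-p\}$. For i.i.d. $\mathrm{Bern}(p)$ entries $m_k$,*
$$
\mathbb E\,e^{-\|Am\|^2}\le\det(I+AA^\top)^{-p_*^2}.
$$

*Proof.* Put $\xi_k=m_k-p$ and $M_k=I+\sum_{i\le k}a_ia_i^\top$. We show by induction that, for every $u$,
$$
\mathbb E\exp\Big(-\Big\|u+\sum_{i\le k}\xi_ia_i\Big\|^2\Big)\le(\det M_k)^{-p_*^2}\exp(-u^\top M_k^{-1}u).
$$
The case $k=0$ is an identity. For the inductive step, condition on $\xi_k$ and apply the hypothesis at $u+\xi_ka_k$. Let $q=a_k^\top M_{k-1}^{-1}a_k\in[0,1]$ and $t=a_k^\top M_{k-1}^{-1}u$. The left side is at most
$$
(\det M_{k-1})^{-p_*^2}\exp(-u^\top M_{k-1}^{-1}u)\ \mathbb E\,e^{-2t\xi_k-q\xi_k^2}.
$$
Since $\xi_k^2\ge p_*^2$, Hoeffding's lemma bounds the last factor by
$$
e^{t^2/2-p_*^2q}\le e^{t^2/(1+q)}(1+q)^{-p_*^2}.
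$$
The step follows from the identities $\det M_k=(1+q)\det M_{k-1}$ and $u^\top M_k^{-1}u=u^\top M_{k-1}^{-1}u-t^2/(1+q)$. Finally, take $u=pA\mathbf1$. ∎

**Lemma 5.3.** *Let the columns of $V$ be nonzero elements of $[-1,1]^{nB}$ with disjoint supports and squared norms at most $\omega$. Suppose that $C\log(nB)\le R\le\|V\|_F^2/(8\omega)$. There is a set $\mathcal Q$ of at most $2^R$ signals $Vw$, with $w$ a sign vector, such that the following hold for uniform $x\in\mathcal Q$ and any $H$ independent of $x$.*

*(a) The mutual information satisfies $I(x;y\mid H)\le\frac12\mathbb E\log\det\big(I+HVV^\top H^\top/(\tau B)\big)$.*

*(b) If $I(x;y\mid H)\le R/6$, then every decoder has $d(x,\hat x)\ge\|V\|_F^2/(4nB)$ with probability greater than $1/4$.*

*Proof.* Let $r=\lfloor R\rfloor$, and let $\omega_1,\dots,\omega_N$ be the squared column norms, so that $N\le nB$. Draw $\phi_1,\dots,\phi_N$ independently and uniformly from $\mathbb F_2^r$. Put $w_k(u)=(-1)^{\langle\phi_k,u\rangle}$ for $u\in\mathbb F_2^r$.

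The $\phi_k$ fail to be distinct with probability at most $N^22^{-r-1}\le1/2$. For $u\ne0$, Hoeffding's inequality gives
$$
\Pr\Big(\sum_k\omega_k\mathbf1\{\langle\phi_k,u\rangle=1\}<\tfrac14\|V\|_F^2\Big)\le e^{-\|V\|_F^2/(8\omega)}\le e^{-r}.
$$
Since $(2/e)^r<1/2$, some choice of the $\phi_k$ avoids all these events. For that choice, the $2^r$ signals $Vw(u)$ have pairwise squared distances at least $\|V\|_F^2$. Also, $\mathbb E\,ww^\top=I$ for uniform $u$.

Part (a) now follows because the Gaussian law maximizes entropy for a given second-moment matrix. For (b), a reconstruction with squared error below $\|V\|_F^2/4$ identifies $x$. By Fano's inequality, identification fails with probability at least $1-(R/6+\log2)/(r\log2)>1/4$. ∎

### 5.2 Proof of Theorem 4.1

Each cell is used at most once per frame. Hence the columns of $A_v/\sqrt B$ have norm at most $1$ when $\|v\|_\infty\le1$. By Lemma 5.2, we may apply Lemma 5.1 with $\Gamma=p_*^2\Psi$. This proves (i).

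For (ii), note that $\Psi(v)\le\|v\|^2/B$. Testing with constant signals gives
$$
\Delta_\pi(R)\ge\min\{1,R/n\}.\tag{2}
$$
Let $v$ attain $\Delta_\pi(R/4)$, and put $G=\|v\|^2/B$. By (2), $G\ge R/4$. Set $t^2=\min\{1,\tau/24\}$, and let the columns of $V$ be the nonzero restrictions of $tv$ to the sets $\pi^{-1}(k)$.

Apply Lemma 5.3 with $\omega=t^2B$ and rate $R'=\min\{R,G/8\}\ge R/32$. Up to zero columns, $HV=tA_v\operatorname{diag}(m)$. Thus, for every $m\in[0,1]^{\mathcal M}$,
$$
\log\det\Big(I+\frac{HVV^\top H^\top}{\tau B}\Big)\le\min\Big\{\Psi(v),\frac{t^2G}\tau\Big\}\le\min\Big\{\frac R4,\frac G{24}\Big\}\le\frac{R'}3 .
$$
The lemma gives error at least $t^2\Delta_\pi(R/4)/4$ with probability greater than $1/4$. ∎

### 5.3 Proof of Corollary 4.2

The lower bound is (2). For the upper bound, let $v\ne0$ with $\|v\|_\infty\le1$, and write $A=A_v$. A term $A_{jk}A_{j'k}A_{j'k'}A_{jk'}$ of $\operatorname{tr}(AA^\top)^2$ is at most $(A_{jk}^2+A_{j'k'}^2)/2$. Therefore
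$$
\operatorname{tr}(AA^\top)^2\le\sum_{j,k}A_{jk}^2N(j,k)\le BK_\pi\|v\|^2 .
$$
So the eigenvalues $\lambda_i$ of $AA^\top/B$ satisfy $\sum\lambda_i^2\le K_\pi\sum\lambda_i$.

The function $g(\lambda)=\log(1+\lambda)/\lambda=\int_0^1(1+t\lambda)^{-1}dt$ is convex and decreasing. Jensen's inequality, with weights proportional to $\lambda_i$, gives
$$
\Psi(v)=\sum_i\lambda_ig(\lambda_i)\ge g(K_\pi)\,\|v\|^2/B .\qquad∎
$$

### 5.4 Proof of Theorem 4.3

The upper bound follows from $K_\pi\le B$.

For the lower bound, put $q=\lfloor B/2\rfloor\ge B/3$. Within one row of the sensor, every pixel in $(iq,(i+1)q]$ sees every cell in $((i+1)q,(i+2)q]$. This gives at least $n/B$ complete $q\times q$ blocks, no two of which share a pixel or a cell.

Let $A_v$ equal $1$ on $J$ of these blocks and $0$ elsewhere. Then
$$
\Psi(v)=J\log(1+q^2/B)\le J\log B,\qquad\|v\|^2=Jq^2 .
$$
Take $J=\min\{\lfloor R/(4\log B)\rfloor,\lceil n/B\rceil\}$ and apply Theorem 4.1(ii).

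In the noise-free case, monotonicity lets us assume $R\le n\log B/B$. (If this leaves $R<C\log(nB)$, the argument below still applies with $J=\lceil n/B\rceil$, because then $J\log(B+1)\le R/6$ for the original $R$, after enlarging $C$, and we use the rate $\min\{R,Jq/8\}$.) Take $J=\lfloor R/(6\log(B+1))\rfloor$, and let $V$ have one column for each cell of the $J$ blocks. For large $B$ we have $\|V\|_F^2/\omega=Jq\ge8R$. With a binary pattern, all pixels of a block record the same integer in $[-q,q]$. Hence $I(x;y\mid H)\le J\log(B+1)\le R/6$. Lemma 5.3(b), whose proof does not use the noise, gives error at least $Jq^2/(4nB)$. ∎

### 5.5 Proof of Theorem 4.4

**Upper bound.** A solution counted in (1) has $b_2=b+u$, $b_4=b+w$ and $b_3=b+u+w$. Comparing second coordinates gives
$$
2>|\Phi(b)-\Phi(b+u)+\Phi(b+u+w)-\Phi(b+w)|\ge\frac{h|uw|}{2B^2}.
$$
The number of such pairs $(u,w)$ is at most
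$$
4B+4\sum_{u=1}^B\min\Big\{B,\frac{4B^2}{hu}\Big\}\le CBK .
$$
Thus $K_\pi\le CK$, and (ii) follows from Theorem 4.1 and Corollary 4.2.

**Lower bound.** By (2), we may assume that $K$ exceeds a large absolute constant. Let $S=\{s_1,\dots,s_B\}$. We construct $f:\mathbb Z^2\to[-1,1]$, supported on $S$, such that
$$
\|f\|^2\ge\frac B{400},\qquad\int_{\mathbb T^2}\log\Big(1+\frac{|\hat f|^2}B\Big)\le C_1\frac{\log^3K}K .\tag{3}
$$
The idea is to cut the trajectory into nearly straight pieces. The spectrum of each piece lies near a thin tube. Modulating the piece translates its tube, so the tubes can be made to overlap heavily.

*Step 1: straight pieces.* Cut $[0,B]$ into $Q=\lceil8\sqrt h\rceil$ intervals of length $\ell=B/Q$. Since $\log(eh)\le2\sqrt h$ and $K$ is large, $\ell\ge1000$. On at least half of the intervals, $\Phi'$ increases by at most $2h/(BQ)$. We keep these intervals and index them by $i$.

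For each kept interval we find a subinterval $(t_i-\ell_i,t_i+\ell_i)$, with $\ell/88\le\ell_i\le\ell/2$, and an affine function $\lambda_i$ with two properties:

- Every lattice point $(t,u)$ with $|t-t_i|<\ell_i$ and $|u-\lambda_i(t)|<7/16$ belongs to $S$.
- At least $\ell/100$ lattice points satisfy $|t-t_i|\le6\ell_i/7$ and $|u-\lambda_i(t)|\le3/8$.

Let $\lambda$ be the tangent to $\Phi$ at the midpoint of the interval, and let $a$ be its slope. On the interval, $0\le\Phi-\lambda\le h/Q^2\le1/64$.

Suppose first that $\|a\|_{\mathbb T}\ge20/\ell$. Use the whole interval, with $\lambda_i=\lambda-1/2$. A lattice point as in the first property has $0<\Phi(t)-u<1$, so it belongs to $S$. The range $|t-t_i|\le6\ell_i/7$ contains $N\ge\ell/2$ consecutive integers, and over them
$$
\Big|\sum\mathbf e(\lambda(t))\Big|\le\frac1{2\|a\|_{\mathbb T}}\le\frac N{20}.
$$
We have $\cos2\pi\lambda(t)\ge0.7$ whenever $\{\lambda(t)\}\notin[1/8,7/8]$. So at least $N/3$ of these integers have $\{\lambda(t)\}\in[1/8,7/8]$, which gives the second property.

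Otherwise, $|a-a'|<20/\ell$ for some integer $a'$. The convex function $\Phi(t)-a't$ then oscillates by less than $21$. Its integer part takes at most $22$ values, each on at most two intervals. It therefore equals a constant $a''$ on a subinterval of length at least $\ell/44$. Use that subinterval, with $\lambda_i(t)=a't+a''$. Both properties hold.

Since $1/\ell\le9\sqrt h/B$, the slopes $a_i$ of the $\lambda_i$ all lie in an interval $[a_*,a_*+\Theta)$, where $\Theta=400h/B$.

*Step 2: wave packets.* Put $q=\lceil\log K\rceil+1$ and $T=14q$. Let $\chi$ be the convolution of $\mathbf1_{[-13/14,13/14]}$ with $q$ copies of the uniform density on $[-1/T,1/T]$. Then $0\le\chi\le1$, $\chi=1$ on $[-6/7,6/7]$, and $\chi=0$ outside $(-1,1)$. Put $\psi(u)=\chi(16u/7)$. Both $|\hat\chi|$ and $|\hat\psi|$ are bounded by
$$
\varphi(t)=\begin{cases}2,&|t|\le T,\\ 2\,(T/(e|t|))^q,&|t|>T.\end{cases}
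$$
For frequencies $\omega_i$ to be chosen below, define
$$
G_i(t,u)=\chi\Big(\frac{t-t_i}{\ell_i}\Big)\,\psi(u-\lambda_i(t))\,\mathbf e(\omega_it).
$$
The restrictions $f_i=G_i|_{\mathbb Z^2}$ have disjoint supports in $S$. They satisfy $|f_i|\le1$ and $\sum\|f_i\|^2\ge B/200$. A change of variables gives
$$
|\hat G_i(\xi,\eta)|\le\ell_i\,\varphi(\eta)\,\varphi\big(\ell_i(\xi+a_i\eta-\omega_i)\big).\tag{4}
$$
Define the tube
$$
\mathcal T_i=\{(\xi,\eta):\ |\eta|\le T,\ |\xi+a_i\eta-\omega_i|\le T/\ell_i\}.
$$

*Step 3: overlapping the tubes.* Use the coordinates
$$
\sigma=\frac{\eta+T}{2T},\qquad\zeta=-\frac{\xi+a_*\eta}{2T\Theta}.
$$
In these coordinates, $\mathcal T_i$ is a strip over $\sigma\in[0,1]$ with slope $(a_i-a_*)/\Theta\in[0,1)$. Its half-width is $1/(2\ell_i\Theta)\le h^{-1/2}$, and $\omega_i$ sets its intercept freely.

By Lemma A.1, we can choose the $\omega_i$ so that the union of the strips has area at most $C/\log(eh)$. The Jacobian of the change of coordinates is $4T^2\Theta$. Hence the image $\Omega$ of $\bigcup\mathcal T_i$ in $\mathbb T^2$ satisfies
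$$
|\Omega|\le\frac{CT^2h}{B\log(eh)}\le\frac{C\log^2K}K .\tag{5}
$$

*Step 4: the tails.* By Poisson summation, $\hat f_i$ is the periodization of $\hat G_i$. At points outside $\Omega$, only values of $\hat G_i$ outside $\mathcal T_i$ contribute.

Partition the plane into the parallelograms
$$
\eta\in[r,r+1),\qquad\ell_i(\xi+a_i\eta-\omega_i)\in[r',r'+1),\qquad r,r'\in\mathbb Z .
$$
Each has area $1/\ell_i$ and projects injectively to $\mathbb T^2$, because $\ell_i\ge1$. Moreover,
$$
\sum_r\sup_{[r,r+1]}\varphi\le CT,\qquad\sum_r\sup_{[r,r+1]}\big(\varphi\mathbf1_{\{|t|>T\}}\big)\le CTe^{-q}.
$$
The triangle inequality over the parallelograms and (4) give
$$
\|\hat f_i\|_{L^2(\mathbb T^2\setminus\Omega)}\le C\sqrt{\ell_i}\,T^2e^{-q}.
$$
Averaging over signs, we find a sum $F=\sum\pm f_i$ with
$$
\int_{\mathbb T^2\setminus\Omega}|\hat F|^2\le CBT^4e^{-2q}\le CB/K .
$$
Also, $\int_{\mathbb T^2}|\hat F|^2\le B$. Apply Jensen's inequality on $\Omega$, and $\log(1+t)\le t$ on its complement. With (5), this gives
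$$
\int_{\mathbb T^2}\log\Big(1+\frac{|\hat F|^2}B\Big)\le|\Omega|\log\Big(1+\frac1{|\Omega|}\Big)+\frac CK\le C\frac{\log^3K}K .
$$
Let $f$ be whichever of $\operatorname{Re}F$ and $\operatorname{Im}F$ has the larger norm. Since $|\hat f(\theta)|\le\max\{|\hat F(\theta)|,|\hat F(-\theta)|\}$, the integral at most doubles. This proves (3).

*Step 5: the signal.* Let $\mathcal W=[N_1]\times[N_2]\subset\mathcal J$, with $N_1\ge B$ and $N_2\ge W$. Put $v_{bj}=f(s_b)\mathbf1\{j\in\mathcal W\}$, so that $\|v\|^2\ge|\mathcal W|B/400$.

The set $\mathcal W+S$ embeds in $\mathbb Z_{2N_1}\times\mathbb Z_{2N_2}$. The nonzero part of $A_v$ is therefore a submatrix of the circulant matrix with kernel $f$ on this group. Deleting rows or columns does not increase the log-determinant. Hence $\Psi(v)$ is at most the sum of $\log(1+|\hat f|^2/B)$ over a grid of $4|\mathcal W|$ frequencies.

Modulating $f$ multiplies $A_v$ on both sides by diagonal unitary matrices, which leaves its singular values unchanged. The same bound therefore holds for every translate of the grid. Averaging over translates and using (3),
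$$
\Psi(v)\le4C_1|\mathcal W|\,\frac{\log^3K}K .
$$
Let $N_*=\min\{n,RK/(16C_1\log^3K)\}$. Our assumptions give $N_*\ge BW$, so we can choose $\mathcal W$ with $N_*/2\le|\mathcal W|\le N_*$. Then $\Psi(v)\le R/4$, and so $\Delta_\pi(R/4)\ge N_*/(800n)$. Theorem 4.1(ii) completes the proof. ∎

### 5.6 Proof of Theorem 4.6

Let $q=\lceil\sqrt{\log B}\rceil$. For independent uniform $\beta,\beta'\in[0,1)$, set
$$
s_b=\Big(2qb+\lfloor q\{\beta b^2\}\rfloor,\ \ 2q\lfloor b^2/B\rfloor+\lfloor q\{\beta'b^2\}\rfloor\Big).
$$
These shifts are distinct, and the steps have length at most $Cq$.

An alternating sum of four integers in $[0,q-1]$ has absolute value less than $2q$. In a solution of (1), the multiples of $2q$ and the remaining terms must therefore cancel separately. It follows that $b_2=b+u$, $b_4=b+w$ and $b_3=b+u+w$. The alternating sum of the four squares is $2uw$, so
$$
|uw|<B,\qquad\|2\beta uw\|_{\mathbb T}<2/q,\qquad\|2\beta'uw\|_{\mathbb T}<2/q .
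$$
These conditions do not involve $b$. At most $4B$ pairs with $|u|,|w|<B$ have $uw=0$. At most $4B(1+\log B)$ pairs have $0<|uw|<B$, and each of these meets the last two conditions with probability at most $16/q^2$. The expected number of admissible pairs is at most $CB$, so some $\beta,\beta'$ give $K_\pi\le C$. The claim about $\mathcal E(R)$ follows from Theorem 4.1 and Corollary 4.2. ∎

### 5.7 Proof of Theorem 4.7

Throughout, we extend the chains to stationary chains indexed by $\mathbb Z$.

**A second-moment bound.** Let $X_1,\dots,X_B$ be independent random vectors, each ranging over a set of diameter at most $\sqrt B$. Put $\nu=B^{-1}\sum\mathbb E\|X_b-\mathbb EX_b\|^2$. We claim that, for every $u$,
$$
\mathbb E\exp\Big(-\frac{\|u+\sum X_b\|^2}B\Big)\le\exp\Big(-\frac\nu{24(1+\nu)}\Big).\tag{6}
$$
Take independent copies $X_b'$, and let $U=\|\sum(X_b-X_b')\|^2/B$. The square of the left side of (6) is at most $\mathbb Ee^{-U/2}$. We have $\mathbb EU=2\nu$, and expanding the fourth power gives $\mathbb EU^2\le12\nu^2+2\nu$. With $s=1/(12(1+\nu))$,
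$$
\mathbb Ee^{-U/2}\le\mathbb Ee^{-sU}\le1-s\,\mathbb EU+s^2\,\mathbb EU^2/2\le e^{-s\nu}.
$$
This proves (6).

**Upper bounds.** By Lemma 5.1, it suffices to show that, for $\|v\|_\infty\le1$,
$$
\mathbb E\exp(-\|Hv\|^2/B)\le\exp\big(-c\|v\|^2/(BP)\big).\tag{7}
$$

*Out-of-frame masks.* Fix a pixel $j$. Choose the parity class of frames that carries at least half of $\sum_bv_{bj}^2$, and condition on the chain at all times of the other parity. The remaining entries are then independent.

The two neighbors of such an entry equal $(0,1)$ with probability at least $p(1-p)/L$. In that case its conditional odds are $(1-q_1):(1-q_0)$, so its conditional variance is at least $c$. Apply (6) conditionally, with $X_b=v_{bj}D_{bj}$. Here $\nu\le1$ and $\mathbb E\nu\ge c\sum_bv_{bj}^2/(BL)$. Hence
$$
\mathbb Ee^{-(Hv)_j^2/B}\le1-c\,\mathbb E\nu .
$$
Multiplying over the independent pixels gives (7).

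*In-frame masks.* Cut the pixels into consecutive blocks of length $\ell=\lfloor\min\{\sqrt L,B\}\rfloor$, the last possibly shorter. Keep the parity class of blocks that carries at least half of $\|v\|^2$.

For a kept block $\mathcal B$, condition on all chains up to the end of the block two places earlier. Each entry of $\mathcal B$ lies $g\in[\ell,2\ell]$ steps later. It differs from the last revealed entry with probability $p(1-\alpha^g)$ or $(1-p)(1-\alpha^g)$. Its conditional variance therefore has order $\ell/L$.

Apply (6) to $X_b=(v_{bj}D_{bj})_{j\in\mathcal B}$. Then
$$
\nu\asymp\frac{\ell}{BL}\sum_b\sum_{j\in\mathcal B}v_{bj}^2,\qquad\nu\le C\ell^2/L\le C .
$$
Successive conditioning over the kept blocks gives (7), since $L/\ell\asymp P$.

**Lower bounds.** The increments of the chain $(D_i)$ have mean zero and spectral density
$$
p(1-p)\,\frac{(1-\alpha^2)|1-e^{i\theta}|^2}{|1-\alpha e^{i\theta}|^2}\le\frac1L .
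$$
Consequently, for every finitely supported $g$,
$$
\mathbb E\Big(\sum_ig_i(D_{i+1}-D_i)\Big)^2\le\|g\|^2/L .\tag{8}
$$
Below, $t\in(0,1]$ is a sufficiently small constant.

*Out-of-frame masks.* Choose $J=\lfloor LR\rfloor\le n$ pixels. For each of them, let $V$ have a column equal to $t(-1)^b$ on the first $2\lfloor B/2\rfloor$ frames of that pixel. By (8), the expected log-determinant in Lemma 5.3 is at most $Jt^2/(2\tau L)\le R/48$. Apply that lemma with rate $R/16\le J/8$. It gives $\mathcal E(R)\ge cJ/n\ge cLR/n$.

*In-frame masks with $L\le B^2$.* Take $J=\lfloor R/(2\sqrt L)\rfloor$ disjoint blocks of $\ell=\lceil L\rceil$ consecutive pixels. They fit because $R\sqrt L\le n$. For each pair of a frame and a block, let $V$ have a column equal to $t$ on that pair.

Let $D\in\{0,1\}^\ell$ be a segment of the chain, and let $\nabla$ be the first-difference matrix. The matrix $\nabla^\top\nabla$ has orthonormal eigenvectors $u_k$, for $0\le k<\ell$, with eigenvalues
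$$
\mu_k=4\sin^2(\pi k/2\ell)\ge k^2/L^2 .
$$
For $k\ge1$ we have $\langle D,u_k\rangle=\langle\nabla D,\nabla u_k\rangle/\mu_k$. So (8) gives $\mathbb E\langle D,u_k\rangle^2\le L/k^2$. Also, $\mathbb E\langle D,u_0\rangle^2\le2L$.

Put $\varepsilon=t^2/\tau$. By Jensen's and Hadamard's inequalities, each block contributes to the expected log-determinant at most
$$
\log\det(I+\varepsilon\,\mathbb EDD^\top)\le\log(1+2\varepsilon L)+\sum_{k\ge1}\log\Big(1+\frac{\varepsilon L}{k^2}\Big)\le5\sqrt{\varepsilon L}.
$$
Apply Lemma 5.3 with rate $J\sqrt L/8$, which lies between $R/32$ and $\min\{R,JB/8\}$. It gives $\mathcal E(R)\ge cJ\ell/n\ge c\sqrt L\,R/n$.

*In-frame masks with $L>B^2$.* Take $J=\lfloor R/(4B)\rfloor$ blocks of length $\ell=\lceil L\rceil$, separated by gaps of length $\ell$. They fit because $RL/B\le n$. Let $x$ equal an independent uniform sign on each of the $JB$ frame–block pairs, and $0$ elsewhere.

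Given the earlier blocks, the mask vanishes on an entire pair with probability at least
$$
(1-p)(1-\alpha^\ell)(1-p/L)^{\ell-1}\ge(1-p)^2/2 .
$$
Since $JB\ge R/8$ is large, at least $cJB$ pairs are hidden in this way with probability at least $0.9$. Given the masks and the data, their signs remain independent and uniform.

With conditional probability at least $1/2$, the average of $\hat x$ fails to have the correct sign on at least half of the hidden pairs. Each such pair contributes at least $\ell$ to the squared error. Hence $\mathcal E(R)\ge cJ\ell/n\ge c(L/B)R/n$. ∎

## 6 Conclusions

Independence within frames and at pixels does not determine the quality of a set of masks. When cells are reused, the worst-case error is governed by the determinant $\Psi$. Changing the pattern affects it only through constants, while changing the motion can improve it by a factor of order $B/\log B$. One moving mask can match independent masks, but not along a convex trajectory at bounded speed.

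These are information-theoretic results for the worst signal class. They do not provide an efficient decoder or predict performance on a particular video. We have not closed the $\log^2K$ gap in Theorem 4.4. We also do not know whether some nonconvex trajectory has both bounded speed and bounded price.

## Appendix A: A Kakeya construction

The following construction is that of Keich [16]. We include the proof for completeness.

**Lemma A.1.** *For every $\varepsilon\in(0,1]$ there is a function $\gamma:[0,1)\to\mathbb R$ such that any finite union of the strips*
$$
\{(\sigma,\zeta):\ 0\le\sigma\le1,\ |\zeta-a\sigma-\gamma(a)|\le\varepsilon\},\qquad a\in[0,1),
$$
*has area at most $C/\log(e/\varepsilon)$.*

*Proof.* If $\varepsilon>1/2$, take $\gamma=0$. Otherwise, let $M=\lfloor\log_2(1/\varepsilon)\rfloor$. Write $a=\sum_id_i2^{-i}$ in binary, and put $\gamma(a)=-\sum_{i\le M}(i/M)d_i2^{-i}$. Up to an error in $[0,2^{-M}]$,
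$$
a\sigma+\gamma(a)=\sum_{i\le M}d_i2^{-i}(\sigma-i/M).
$$
Let $\sigma\in[(l-1)/M,l/M]$. The terms with $i\ge l$ have total absolute value at most
$$
\sum_{i\ge l}2^{-i}\,\frac{i-l+1}M=\frac{4\cdot2^{-l}}M .
$$
There are $2^{l-1}$ choices of the earlier digits. So the slice of the union at $\sigma$ is covered by $2^{l-1}$ intervals, each of length at most $8\cdot2^{-l}/M+3\cdot2^{-M}$. Its measure is at most $4/M+3\cdot2^{l-1-M}$. Averaging over $l\in[M]$ bounds the area by $7/M$. ∎
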